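\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{A short proof of the Mazo--Tabuada entry time bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mazo and Tabuada showed that the optimal time to reach a target can be bounded
from above and from below by computations on an abstraction. Their theorem
concerns a deterministic plant, an approximate alternating simulation relation
from the abstraction to the plant whose inverse is an approximate simulation
relation, and a pair of related initial states. We give a short, self-contained
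proof. It records which states a closed loop can occupy at each time until it
meets its target, and maps this tube through the relation. The image is already
a controller for the other system. No behaviors have to be matched and no
dynamic programming is used. The systems may be infinite or blocking, the
controllers may have memory, and the determinism of the plant is not needed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A symbolic abstraction replaces a control system by a smaller model on which
controllers can be computed. When the task is to reach a target quickly, one
also wants the model to say how quickly this can be done. The main theorem of
Mazo and Tabuada~\cite[Theorem~3.6]{MT} provides this information. Suppose that
an abstraction is related to a deterministic plant by an approximate alternating
simulation relation whose inverse is an approximate simulation relation. Then,
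from related initial states, the optimal entry time of the plant lies between
two optimal entry times of the abstraction. For the upper bound, the target is
shrunk and nondeterminism is adversarial. For the lower bound, the target is
enlarged and the controller resolves the nondeterminism.

The arguments we know for comparisons of this kind follow two routes. The first
matches behaviors. In~\cite{MT} the abstract closed loop is connected to the
plant by an approximate feedback composition, a simulation between the two
closed loops is obtained from~\cite[Proposition~11.8]{Tabuada}, and finite and
infinite maximal behaviors are then matched separately. Leong and
Prabhakar~\cite[Theorem~3]{LP} build a strategy and a map between paths by a
simultaneous induction; see also~\cite[Theorems~1 and~2]{CMGJ}.

The second route transfers value functions. Girard~\cite[Theorem~4.4]{Girard}
treats static controllers and approximate bisimulations. He minimizes the
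abstract entry time over related states and argues by induction, using a
recursion for entry times. Egidio, Alves Lima and
Jungers~\cite[Theorem~1]{EAJ}, extending~\cite[Theorem~8]{LJB}, transfer
solutions of a Bellman inequality by the same minimization. Reissig and
Rungger~\cite[Theorems~IV.1 and~V.2]{RR} compare value functions after
characterizing them as maximal fixed points. These last three works allow more
general costs, as does the extension of~\cite{MT} by de Roo and Mazo~\cite{dRM}.

The present note takes neither route. It makes two contributions:
\begin{itemize}
\item We prove the theorem of~\cite{MT} directly from the definitions. Both
bounds come from one lemma, whose proof defines a set of pairs (time, state),
checks a one-step property of that set, and uses the set as a controller.
\item The proof uses only the transition conditions of the two relations. The
bounds therefore hold, at related initial states, without a metric and without
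determinism of the plant. For the upper bound, the latter fact was already noted
in~\cite[Remark~3.7]{MT}.
\end{itemize}

The underlying ideas are classical. Steering a state through a time-indexed
family of sets goes back to the target tubes of Bertsekas and Rhodes~\cite{BR}
and the stable bridges of Krasovskii and Subbotin~\cite{KS}. That the positions
visited under a winning strategy form such a family is a standard observation
about games. Carrying an invariant set through a relation is how safety
controllers are refined, for instance in~\cite[Theorem~3.6]{Girard}. What we add
is the use of these ideas to obtain the entry time bounds.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:main}
contains the theorem and its proof. Section~\ref{sec:example} carries out the
construction on a small example, and Section~\ref{sec:discussion} compares it
with the earlier arguments.

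\section{Preliminaries}
\label{sec:prelim}

The framework is that of~\cite{MT,Tabuada}. We use no results from these
sources.

\subsection{Notation}

The set $\N$ contains $0$, and $\min\emptyset=\infty$. For a relation
$Q\subseteq X_1\times X_2$ and a set $A\subseteq X_1$, we write $Q(A)$ for the
set of all $y$ such that $(x,y)\in Q$ for some $x\in A$. We abbreviate
$Q(\{x\})$ to $Q(x)$, and $Q^{-1}$ is the inverse relation.

\subsection{Systems}

A \emph{system} $S=(X,X_0,U,\to,Y,H)$ has states $X$, initial states
$X_0\subseteq X$, inputs $U$, transitions ${\to}\subseteq X\times U\times X$,
and an output map $H:X\to Y$. We put
\[
\Post_u(x)=\{x' \mid (x,u,x')\in{\to}\},\qquad
U(x)=\{u\mid \Post_u(x)\neq\emptyset\},
\]
and call the elements of the sets $\Post_u(x)$ \emph{successors} of $x$. The
system is \emph{deterministic} if no $\Post_u(x)$ has more than one element. By
a \emph{plant} we mean a system whose output is its state.

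A \emph{run} is a finite or infinite sequence of states in which each state
after the first is a successor of the preceding one. It is \emph{maximal} if it
is infinite or ends in a state without successors. Every finite run can be
continued to a maximal one. A (maximal) \emph{behavior} is the output sequence
of a (maximal) run; see Remark~\ref{rem:maximal} on this convention.

\begin{definition}
The \emph{deterministic system $S_{d(a)}$ associated with} $S_a$ has the states,
initial states and outputs of $S_a$. Its inputs are the pairs
$(u,x')\in U_a\times X_a$, and
$\Post_{(u,x')}(x)=\{x'\}\cap\Post_u(x)$.
\end{definition}

\subsection{Systems relations}

Given systems $S_1$ and $S_2$, a relation $Q\subseteq X_1\times X_2$ may satisfy
the following transition conditions \emph{from $S_1$ to $S_2$}:
\begin{itemize}
\item[(S)] if $(x,y)\in Q$ and $x'$ is a successor of $x$, then some successor
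of $y$ lies in $Q(x')$;
\item[(A)] if $(x,y)\in Q$ and $u\in U_1(x)$, then
$\Post_v(y)\subseteq Q(\Post_u(x))$ for some $v\in U_2(y)$.
\end{itemize}

\begin{definition}
Suppose that $Q$ relates each initial state of $S_1$ to an initial state of
$S_2$, and that related states have outputs at distance at most $\varepsilon$ in
a common metric space. Then $Q$ is an \emph{$\varepsilon$-approximate simulation
relation} if it satisfies (S), and an \emph{$\varepsilon$-approximate
alternating simulation relation} if it satisfies (A). We say \emph{exact} when
the distance requirement is replaced by equality of outputs.
\end{definition}

\subsection{Composition of systems}

\begin{definition}
A \emph{controller pair} $(S_c,\F)$ for a plant $S$ is given by a system $S_c$
and an exact alternating simulation relation $P$ from $S_c$ to $S$. Here
$\F=P^e$ is the set of all $(c,x,u_c,u)$ with
\[
(c,x)\in P,\quad u_c\in U_c(c),\quad u\in U(x),\quad
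\Post_u(x)\subseteq P(\Post_{u_c}(c)).
\]
The \emph{closed loop} $S_c\times_\F S$ has state set $P$. A state $(c,x)$ has
output $x$, and it is initial if both $c$ and $x$ are. There is a transition
from $(c,x)$ to $(c',x')\in P$ with input $(u_c,u)$ when $(c,x,u_c,u)\in\F$,
$c'\in\Post_{u_c}(c)$ and $x'\in\Post_u(x)$.
\end{definition}

The inclusion in the definition of $\F$ says that a controller chooses inputs
but not their outcomes:
\begin{equation}
\label{eq:outcomes}
\parbox{0.8\textwidth}{if $(c,x,u_c,u)\in\F$, then every $x'\in\Post_u(x)$ is
the output of a successor of $(c,x)$.}
\end{equation}

\section{Time-optimal control and simulation relations}
\label{sec:main}

\subsection{Problem definition}

\begin{definition}
Let $S$ be a plant and $W\subseteq X$. The \emph{entry time} of a closed loop
from one of its initial states is the least $k\in\N$ such that every maximal
behavior from that state meets $W$ at some time in $\{0,\dots,k\}$. For
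$x_0\in X_0$, let $\tilde J(S_c,\F,S,W,x_0)$ be the least entry time of
$S_c\times_\F S$ from an initial state of the form $(c_0,x_0)$. The
\emph{optimal entry time} $V(S,W,x_0)$ is the least value of
$\tilde J(S_c,\F,S,W,x_0)$ over all controller pairs.
\end{definition}

In~\cite{MT}, a pair is \emph{time-optimal} if it minimizes $\tilde J$ at every
initial state, among the pairs that force a visit to $W$ from at least one
initial state. Every pair with a finite value of $\tilde J$ belongs to that
class. Hence $\tilde J=V$ for a time-optimal pair, and it suffices to
compare the values $V$.

\subsection{Entry time bounds}

\begin{lemma}
\label{lem:transfer}
Let $S_1$ and $S_2$ be plants, let $Q$ satisfy \textup{(A)} from $S_1$ to $S_2$,
and let $W_1\subseteq X_1$ and $W_2\subseteq X_2$ satisfy $Q(W_1)\subseteq W_2$.
If $x_0$ and $y_0$ are initial states with $(x_0,y_0)\in Q$, then
\[
V(S_2,W_2,y_0)\le V(S_1,W_1,x_0).
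\]
\end{lemma}

\begin{proof}
We may assume that $k=V(S_1,W_1,x_0)$ is finite. Fix a closed loop for $S_1$
with entry time $k$ from an initial state $(c_0,x_0)$, and consider its
behaviors from that state. Put
\[
Z=\{(i,y)\mid y\in Q(x_i)\text{ for some behavior }x_0\dots x_i
\text{ with }x_0,\dots,x_{i-1}\notin W_1\}.
\]
Then $(0,y_0)\in Z$, and we claim:
\begin{equation}
\label{eq:tube}
\parbox{0.8\textwidth}{if $(i,y)\in Z$ and $y\notin W_2$, then $i<k$ and
$\{i+1\}\times\Post_v(y)\subseteq Z$ for some $v\in U_2(y)$.}
\end{equation}
Indeed, take a run whose behavior $x_0\dots x_i$ witnesses $(i,y)\in Z$, and
continue it to a maximal run. Since $Q(W_1)\subseteq W_2$, we also have
$x_i\notin W_1$. The maximal run therefore meets $W_1$ after time $i$ and no
later than time $k$. So $i<k$, and the run makes a transition at time $i$, with
some plant input $u\in U_1(x_i)$. By~\eqref{eq:outcomes}, $Z$ contains
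$\{i+1\}\times Q(\Post_u(x_i))$, and (A) supplies $v$.

Now let $S_c$ have state set $Z$, initial state $(0,y_0)$, output
$(i,y)\mapsto y$, and a single input. It moves from $(i,y)$ to any
$(i+1,y')\in Z$ if $y\notin W_2$, and has no other transitions. Let $P$ relate
$(i,y)$ to $y$. Condition (A) for $P$ is vacuous where $y\in W_2$, and elsewhere
it holds with the input $v$ of~\eqref{eq:tube}. Thus $(S_c,P^e)$ is a controller
pair for $S_2$. As $\Post_v(y)\neq\emptyset$, its closed loop can move whenever
$y\notin W_2$. Along a run from the initial state, $i$ is the elapsed time. A
maximal run cannot stop outside $W_2$, and by~\eqref{eq:tube} it cannot be
outside $W_2$ at time $k$. Hence it meets $W_2$ by time $k$.
\end{proof}

\begin{definition}
For $R\subseteq X_a\times X_b$ and $W\subseteq X_b$, put
\[
\lfloor W\rfloor_R=\{x\in X_a\mid R(x)\subseteq W\},\qquad
\lceil W\rceil_R=R^{-1}(W).
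\]
\end{definition}

\begin{theorem}
\label{thm:main}
Let $S_a$ and $S_b$ be plants. Suppose that $R\subseteq X_a\times X_b$ satisfies
\textup{(A)} from $S_a$ to $S_b$, and that $R^{-1}$ satisfies \textup{(S)} from
$S_b$ to $S_a$. Then, for every $W\subseteq X_b$ and all initial states
$x_{a0}$, $x_{b0}$ with $(x_{a0},x_{b0})\in R$,
\[
V(S_{d(a)},\lceil W\rceil_R,x_{a0})\le V(S_b,W,x_{b0})\le
V(S_a,\lfloor W\rfloor_R,x_{a0}).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:transfer} with $Q=R$, because
$R(\lfloor W\rfloor_R)\subseteq W$. The lower bound is the same lemma with
$Q=R^{-1}$, once we check (A) from $S_b$ to $S_{d(a)}$. Let $(x,y)\in R$ and
$v\in U_b(y)$, and pick $y'\in\Post_v(y)$. By (S), there are $u$ and
$x'\in\Post_u(x)$ with $(x',y')\in R$. Then
$\Post_{(u,x')}(x)=\{x'\}\subseteq R^{-1}(\Post_v(y))$, as required.
\end{proof}

Theorem~3.6 of~\cite{MT} is the special case in which $S_b$ is deterministic,
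$R$ is an $\varepsilon$-approximate alternating simulation relation, $R^{-1}$ is
an $\varepsilon$-approximate simulation relation, and each $V$ is written as the
value of $\tilde J$ at a time-optimal pair.

\begin{remark}
\label{rem:maximal}
We have defined maximality through runs. This is how it is used in the proof
of~\cite[Lemma~3.4]{MT}, where a behavior is maximal because its last state has
no available input. The wording of the definition in~\cite{MT} refers instead to
prefixes of output sequences. Read literally, it allows a finite behavior to
have no maximal extension, so that an entry time can be finite vacuously.

Lemma~\ref{lem:transfer}, and with it Theorem~\ref{thm:main}, holds under that
reading as well. In the definition of $Z$, require $x_j\notin W_1$ only for
$j\le\min\{i-1,k\}$. Call $(i,y)\in Z$ active if $i>k$ or $y\notin W_2$. A
behavior witnessing an active pair does not meet $W_1$ by time $k$, so it is not
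maximal. Some run generating it thus has a further transition, and $v$ is found
as before. Let $S_c$ advance from the active pairs, except that its first
transition also selects an integer $n\ge1$ and it halts at time $n$. The closed
loop has no infinite behavior, and a behavior ending at an active pair can be
prolonged by selecting a larger $n$. So every maximal behavior ends in $W_2$ by
time $k$.
\end{remark}

\section{Example}
\label{sec:example}

Let $S_b$ have states $\Z$ and inputs $\pm3$, with $\Post_v(y)=\{y+v\}$. Let
$S_a$ have the even integers as states and the same inputs, with
$\Post_u(x)=\{x+u-1,\,x+u+1\}$. All states are initial. The relation
$R(x)=\{x,x+1\}$ satisfies the hypotheses of Theorem~\ref{thm:main}. For
$W=\{y\le0\}$ we have $\lfloor W\rfloor_R=\{x\le-2\}$ and
$\lceil W\rceil_R=\{x\le0\}$.

Take $x_{a0}=4$ and $x_{b0}=5$. On $S_a$ it is optimal always to apply $-3$, and
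the entry time into $\lfloor W\rfloor_R$ is $3$. The sections of the resulting
set $Z$ at times $0,1,2,3$ are
\[
\{4,5\},\qquad\{0,\dots,3\},\qquad\{-4,\dots,1\},\qquad\{-4,\dots,-1\}.
\]
The controller of Lemma~\ref{lem:transfer} allows any input that leads into the
next section, and it produces the behavior $5,2,-1$. In $S_{d(a)}$ one step
leads from $4$ to $0$. The inequalities of the theorem read $1\le2\le3$.

\section{Discussion}
\label{sec:discussion}

The proof is short because the set $Z$ forgets how its points were reached.
Consecutive points of a run of the new closed loop may be witnessed by unrelated
runs of the old one. There is thus no correspondence between behaviors to
construct, and no need to show that one preserves maximality. The approximate
composition of~\cite{MT} and the simulation between closed loops disappear too,
since the new controller is connected to its plant exactly.

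The entry time is used at a single initial state, and only through its
definition. An argument based on value functions must also show that entry times
satisfy a recursion or a Bellman inequality, pass to an extremum over related
states, and recover a bound on the entry time from the resulting function. Here
the single statement~\eqref{eq:tube} shows that the controller is admissible,
that it does not block too early, and that it meets the deadline.

The earlier methods give some things that this one does not. Our controller is
built for one pair of initial states and uses a clock, whereas those
of~\cite{Girard} are static, and we treat only entry times rather than the
general costs of~\cite{dRM,RR}. Neither feature is needed for the theorem
of~\cite{MT}.

\end{document}
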